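# Automatic Bandwidth Selection for Additive Models with up to $n^{1-\delta}$ Dependent Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

This article develops a plug-in bandwidth selector for additive models with $D\le n^{1-\delta}$ covariates, all of them active. The covariate distribution is unknown and may be dependent, subject to density bounds, an Efron–Stein inequality, absence of concurvity and a smoothness condition, all uniform in $D$. We first show that a cross-fitted form of backfitting, run on a suitable grid with arbitrary Lipschitz smoothers, reduces to $D$ univariate Gaussian problems. In these problems the error variance is replaced by the prediction error of the current fit. For linear smoothers, one extra term in the backfitting update can take the place of cross-fitting. For smooth components with non-degenerate curvature, this gives the exact asymptotic integrated squared error of the resulting local linear fit. The proposed selector solves one convex program and one scalar equation. It is asymptotically optimal for this fit among bandwidth vectors within specified logarithmic factors of the optimal order. The usual plug-in formula is suboptimal for the same fit when $D$ is of order $n^{4/5}$, and its error diverges beyond an explicit threshold.

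## 1 Introduction

The additive model describes a response through one smooth function of each covariate:
$$Y=\alpha+m_1(X_1)+\dots+m_D(X_D)+\varepsilon .\tag{1}$$
Fitting it by local linear regression requires $D$ bandwidths, and a cross-validation search over all of them quickly becomes impractical.

Opsomer and Ruppert [16] avoided this search by adapting the univariate plug-in rule of Ruppert *et al.* [18]. For independent covariates on $[0,1]$, their target is
$$h_d=\left(\frac{R(K)\,\sigma^2}{n\,\mu_2(K)^2\,\theta_{dd}}\right)^{1/5},\tag{2}$$
where $\sigma^2$ is the error variance, $\theta_{dd}$ is the variance of $m_d''(X_d)$, $R(K)=\int K^2$ and $\mu_2(K)=\int u^2K(u)\,du$. Their method is intended for any number of covariates. Its justification keeps $D$ fixed, and for $D>2$ it assumes independence.

Later work allowed dependence when $D$ is fixed. Mammen and Park [15] constructed automatic selectors for the smooth backfitting estimator of Mammen *et al.* [14]. Horowitz *et al.* [10] showed that a component can be estimated as well as if the others were known, and Gregory *et al.* [9] extended this oracle property to sparse models. For non-sparse models with growing $D$, Jirak *et al.* [11] prove equivalence to a white noise experiment and Ferrere *et al.* [8] find minimax rates. Their conditions make the total estimation error vanish, which for local linear fitting fails once $D$ reaches order $n^{4/5}$. Lahiry and Sur [12] obtain exact risks when this error does not vanish. They treat ridge regression and the lasso, with independent uniform covariates and components that are finite trigonometric sums.

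This article has two aims. The first is to determine how far additive fitting can be reduced to univariate smoothing. The second is to select all the bandwidths optimally over that range. Under the assumptions of Section 2, we do both for $D\le n^{1-\delta}$, with any fixed $\delta>0$, and for dependent covariates with unknown distribution. The central conclusion is that $\sigma^2$ must be replaced by $\sigma^2+M$, where $M$ is the integrated squared error of the fit itself. At the optimal bandwidths,
$$M=\gamma\,(\sigma^2+M)^{4/5},$$
where $\gamma$ is the minimum of the usual asymptotic criterion at unit error variance.

Recursions of this type, and the correction term of Subsection 2.3, come from the theory of approximate message passing (Donoho *et al.* [7], Bayati and Montanari [2]). Non-separable denoisers are treated by Berthier *et al.* [3] for Gaussian matrices and by Lovig *et al.* [13] for matrices with independent entries. Bao *et al.* [1] give a leave-one-out approach. The entries within a row of an additive design are strongly dependent, so those theorems do not apply here. Our proof combines a nested form of cross-fitting (see Chernozhukov *et al.* [5]) with resampling of one covariate at a time.

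The estimators below are modified backfitting procedures. We make no claim about the solution of the classical backfitting equations, nor about the rate at which the selected bandwidths converge. Section 2 contains the theory, Section 3 summarizes the algorithm, and Section 4 works out an example. Proofs are in the Appendix.

## 2 Theoretical Properties

### 2.1 Notation and Assumptions

We observe $n$ independent copies of $(X,Y)$ from (1), with $X\in[0,1]^D$ and $Em_d(X_d)=0$. Write $m=\sum_dm_d$, and let $X_{-d}$ denote all covariates except $X_d$. Functions are identified up to constants, and $\|u\|^2=\operatorname{Var}u(X)$. The loss $\|\hat m-m\|^2$ is thus the integrated squared error apart from the intercept. The Euclidean norm is $|\cdot|$.

The dimension $D$, the law of $X$ and the $m_d$ may change with $n$. The constants $B\ge5$ and $\sigma^2>0$ are fixed.

**(AS.I)** Each $X_d$ has a $B$-Lipschitz density $f_d$ with values in $[1/B,B]$. Its conditional density given $X_{-d}$ is at most $B$.

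**(AS.II)** For every square integrable $F$ and every square integrable $w_1,\dots,w_D$, with $w=\sum_dw_d(X_d)$:

- (a) $\operatorname{Var}F(X)\le B\sum_dE\operatorname{Var}(F(X)\mid X_{-d})$;
- (b) $\sum_d\|w_d\|^2\le B\|w\|^2$;
- (c) the functions $q_d(x)=E(w-w_d\mid X_d=x)$ are absolutely continuous, and $\sum_d\int (q_d')^2\le B\sum_d\|w_d\|^2$.

**(AS.III)** Each $m_d$ is bounded. The error is independent of $X$, with mean 0, variance $\sigma^2$ and $E\varepsilon^4\le B\sigma^4$.

Condition (a) is an Efron–Stein inequality, and (b) excludes concurvity. Both hold under independence, survive multiplication of the density by a factor bounded above and below, and pass to independent products. Hence (AS.I) and (AS.II) hold uniformly in $D$ if the covariates form independent groups of bounded size, with uniformly Lipschitz densities bounded away from zero. For fixed $D$, every positive Lipschitz density on the cube is allowed. No group structure is assumed below.

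Let $V_j$ be the space of continuous functions that are linear on each of $j$ equal subintervals of $[0,1]$, modulo constants. It has dimension $j$. We use a coarse grid $L$, a fine grid $J=L^2$, $N$ folds and $T$ iterations.

**(AS.IV)** $n^{1/B}\le J\le n^{1/4}$, $\;DJ\le n(\log n)^B$, $\;1\le T\le(\log\log n)^3$, and $T<N\le\exp\sqrt{\log n}$.

The *main sample* consists of $N$ folds of size $\nu=\lfloor(n-3\lceil n/\log n\rceil)/N\rfloor$. The remaining observations form the *pilot sample*, which is divided into three nearly equal parts $P_1,P_2,P_3$. We write $\operatorname{cov}_k$ and $\operatorname{var}_k$ for unbiased sample covariances and variances on a fold or part $k$.

Let $\phi_d=(\phi_{d1},\dots,\phi_{dJ})^\top$ be a basis of $V_J$, evaluated at $X_d$, that is orthonormal for $\operatorname{cov}_{P_1}$ and whose first $L$ elements span $V_L$. Stack these bases into $\phi\in\mathbb R^{DJ}$, and call the $DL$ coordinates with $j\le L$ *coarse*. Let $A$ be the block diagonal matrix that equals the inverse of their $P_1$ sample covariance matrix on the coarse coordinates, and the identity on the others.

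Let $\mathcal E$ be the event that
$$\big|\operatorname{var}_{P_1}(u)-\|u\|^2\big|\le L^{-1/3}\|u\|^2$$
for all functions $u\in V_J$ of a single covariate, and for all additive $u$ with components in $V_L$. On $\mathcal E$, both $\phi$ and $A$ exist. Estimators may be defined arbitrarily when their construction fails.

### 2.2 Reduction to Univariate Smoothing

For a coefficient vector $x\in\mathbb R^{DJ}$, put
$$G_k(x)=x+A\operatorname{cov}_k(\phi,\,Y-\phi^\top x).$$
If $A$ were the identity, block $d$ of $G_k(x)$ would be the current $d$th component plus a series regression of the residuals on $X_d$. This is the usual input to a backfitting step. The matrix $A$ fits the coarse parts jointly, an idea taken from the modified backfitting of Buja *et al.* [4].

A *smoother* is a map $\eta_d:\mathbb R^J\to\mathbb R^J$. The smoothers and a starting value $\beta^0$ may depend on the pilot sample. For sets $I$ of folds, define $\beta^{0,I}=\beta^0$ and
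$$\xi^{t,I}=\frac1{|I|}\sum_{k\in I}G_k(\beta^{t,I\setminus k}),\qquad \beta_d^{t+1,I}=\eta_d(\xi_d^{t,I}).\tag{3}$$
With $[N]=\{1,\dots,N\}$, the *cross-fitted estimator* is $\hat m_d=\phi_d^\top\beta_d^{T,[N]}$, and $\hat m=\sum_d\hat m_d$. Only $n^{o(1)}$ sets $I$ are needed to compute it.

We compare it with univariate smoothing in Gaussian noise. Let $\phi_d^\top\beta_d$ be the $\|\cdot\|$-projection of $m_d$ on $V_J$, let $\rho_d$ be the centered remainder, and put $a^2=J^{-1}\sum_d\sup\rho_d^2$. With $Z\sim\mathcal N(0,I_J)$, the observation $\beta_d+sZ$ is the Gaussian counterpart of a univariate regression with $n$ points and error variance $ns^2$. The bias and variance of $\eta_d$ in this problem are
$$b_d(s)=m_d-\phi_d^\top E\eta_d(\beta_d+sZ),\qquad v_d(s)=\operatorname{tr}\operatorname{Cov}\eta_d(\beta_d+sZ).$$
Starting from $M_0=\|m-\phi^\top\beta^0\|^2$, define
$$s_t^2=\frac{\sigma^2+M_t}{(N-T+t+1)\nu},\qquad M_{t+1}=\Big\|\sum_db_d(s_t)\Big\|^2+\sum_dv_d(s_t).\tag{4}$$
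Finally, let $M_{T,d}=\|b_d(s_{T-1})\|^2+v_d(s_{T-1})$ and
$$\Omega=\sigma^2DJ/n+a^2+\max_{t\le T}M_t .$$

**Theorem 2.1** *Assume (AS.I)–(AS.IV), and let every $\eta_d$ be $(\log n)^B$-Lipschitz. Then $P(\mathcal E)\to1$. There is a $c>0$, depending only on $B$, such that for large $n$, conditionally on any pilot sample in $\mathcal E$,*
$$E\big(\|\hat m-m\|-M_T^{1/2}\big)^2+\sum_{d=1}^DE\big(\|\hat m_d-m_d\|-M_{T,d}^{1/2}\big)^2\le n^{-c}\,\Omega .$$

The recursion (4) therefore gives the exact asymptotic loss whenever $\Omega\le n^{o(1)}M_T$. The smoothers may be nonlinear and may differ between covariates. The theorem covers bounded linear smoothers, least squares with any convex penalty or convex shape constraint, and blockwise positive-part James–Stein rules. Discontinuous tuning rules are covered when they are computed on the pilot sample.

### 2.3 Linear Smoothers

For linear smoothers $\eta_d(x)=S_dx$, the folds can be dispensed with. Let $S=\operatorname{diag}(S_1,\dots,S_D)$ and $\kappa=\operatorname{tr}(S)/(N\nu)$. Let $\operatorname{cov}$ denote the sample covariance over the whole main sample, with divisor $N\nu$. Start from $\tilde\beta^0=\beta^0$ and $z_i^0=Y_i-\phi(X_i)^\top\beta^0$, and iterate
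$$\tilde\beta^{t+1}=S\{\tilde\beta^t+A\operatorname{cov}(\phi,z^t)\},\qquad z_i^{t+1}=Y_i-\phi(X_i)^\top\tilde\beta^{t+1}+\kappa z_i^t.\tag{5}$$
This is a simultaneous backfitting sweep with the extra term $\kappa z_i^t$. At a fixed point, that term divides the residuals by $1-\kappa$, as in generalized cross-validation. Write $\tilde m=\phi^\top\tilde\beta^T$.

**Theorem 2.2** *In the setting of Theorem 2.1, let the smoothers be linear and $N=\lfloor\exp\sqrt{\log n}\rfloor$. For large $n$, conditionally on any pilot sample in $\mathcal E$,*
$$E\|\tilde m-\hat m\|^2\le N^{-1/2}\,\Omega .$$

### 2.4 Optimal Bandwidths for Local Linear Regression

**(AS.V)** $D\le n^{1-1/B}$. The kernel $K$ is a fixed symmetric Lipschitz probability density supported on $[-1,1]$. Each $m_d''$ is bounded by $B$ and is $B$-Lipschitz, and $\|m_d''\|^2\ge1/B$.

Put $h_0=\max(n^{-1/5},D/n)$. Let $L$ be the smallest power of two with $L^2\ge(\log n)/h_0$. Take $T=\lceil(\log\log n)^2\rceil$, and take $N$ as in Theorem 2.2. These choices satisfy (AS.IV) for large $n$. Let $\beta^0$ be the additive least squares fit on $P_1$ with components in $V_{J_0}$, where $J_0$ is the largest power of two not exceeding $J/(\log n)^5$.

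The local linear smooth of a function $u$ at $x$ is the value $a_0$ from the minimization of
$$\int_0^1\{u(y)-a_0-a_1(y-x)\}^2K\{(y-x)/h_d\}\,dy .$$
The smoother $S_d$ evaluates this on the fine grid and interpolates linearly. Let $\tilde m_h$ be the result of (5) for $h=(h_1,\dots,h_D)$.

With $\theta_{dk}=\operatorname{Cov}\{m_d''(X_d),m_k''(X_k)\}$, define
$$\mathcal B(h)=\frac{\mu_2(K)^2}4\sum_{d,k}h_d^2h_k^2\theta_{dk},\qquad \mathcal V(h)=R(K)\sum_d\frac1{nh_d}.$$
For independent covariates, $\mathcal B+\sigma^2\mathcal V$ is the population version of the criterion in [16]. We consider bandwidths in the sets
$$\mathcal C=\{h\in(0,\infty)^D:\max_dh_d\le\lambda\min_dh_d\},\qquad \mathcal H=\mathcal C\cap[h_0/\lambda^2,\,\lambda^2h_0]^D,$$
where $\lambda=(\log n)^{1/4}$. Let $h^\circ$ minimize $\mathcal B+\mathcal V$ over $\mathcal C$, with minimum value $\gamma$. Define $M^*>0$ and $h^*$ by
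$$M^*=\gamma(\sigma^2+M^*)^{4/5},\qquad h^*=(\sigma^2+M^*)^{1/5}h^\circ.\tag{6}$$

**Theorem 2.3** *Assume (AS.I)–(AS.III) and (AS.V). Let $h\in\mathcal H$ be nonrandom or a function of the pilot sample.*

*(i) If $\mathcal V(h)\le1-\delta$ for a fixed $\delta>0$, then $\|\tilde m_h-m\|^2/\mathrm{AMISE}(h)\to_P1$, where*
$$\mathrm{AMISE}(h)=\frac{\mathcal B(h)+\sigma^2\mathcal V(h)}{1-\mathcal V(h)} .$$

*(ii) Whatever the value of $\mathcal V(h)$, $\;\|\tilde m_h-m\|^2\ge(1-o_p(1))M^*$.*

*(iii) For large $n$, $h^*\in\mathcal H$, $\mathcal V(h^*)\le4/5$, and $\mathrm{AMISE}(h^*)=M^*\asymp Dh_0^4$.*

For independent covariates and large $n$, $h^*$ is exactly (2) with $\sigma^2+M^*$ in place of $\sigma^2$. When $D\gg n^{4/5}$, even the order of the optimal bandwidths changes, from $n^{-1/5}$ to $D/n$. The next result gives the cost of omitting the correction.

**Corollary 2.1** *Under the assumptions of Theorem 2.3, let $h=\sigma^{2/5}h^\circ$ be the minimizer of $\mathcal B+\sigma^2\mathcal V$ over $\mathcal C$. Write the minimum as $\sigma^2\omega_n$, so that $\omega_n\asymp Dn^{-4/5}$, and suppose $\omega_n\to\omega<\infty$.*

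- *If $\omega=0$, then $\|\tilde m_h-m\|^2/M^*\to_P1$.*
- *If $0<\omega<5/4$, then $\|\tilde m_h-m\|^2\to_P\sigma^2\omega/(1-4\omega/5)$, which is strictly larger than $\lim M^*$.*
- *If $\omega\ge5/4$, then $\|\tilde m_h-m\|^2\to_P\infty$, although $M^*$ remains bounded.*

### 2.5 Plug-in Bandwidth Estimators

The unknown quantities in (6) are $\mathcal B$ and $\sigma^2$. To estimate $\mathcal B$, apply the local cubic analogue of the smoother above to $\phi_d^\top\beta_d^0$, with bandwidth $g=h_0^{1/2}$. Evaluate its second derivative estimate on the coarse grid, and interpolate to get $\hat u_d\in V_L$. Set
$$\hat{\mathcal B}(h)=\frac{\mu_2(K)^2}{4}\operatorname{var}_{P_1}\Big(\sum_dh_d^2\hat u_d(X_d)\Big).\tag{7}$$

For large $D$, the variance of the pilot residual $r=Y-\phi^\top\beta^0$ overestimates $\sigma^2$. We subtract an estimate of the pilot error, in the spirit of the moment estimator of Dicker [6]:
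$$\hat\sigma^2=\max\big\{0,\ \operatorname{var}_{P_2}(r)-\operatorname{cov}_{P_2}(\phi,r)^\top A\operatorname{cov}_{P_3}(\phi,r)\big\}.\tag{8}$$
Define $\hat h^\circ,\hat\gamma,\hat M$ and $\hat h$ as in (6), using $\hat{\mathcal B}$ and $\hat\sigma^2$.

**Theorem 2.4** *Under (AS.I)–(AS.III) and (AS.V), $P(\hat h\in\mathcal H)\to1$,*
$$\frac{\|\tilde m_{\hat h}-m\|^2}{M^*}\to_P1,\qquad \frac{\hat M}{M^*}\to_P1,\qquad \frac{\sum_d(\hat h_d-h_d^*)^4}{\sum_d(h_d^*)^4}\to_P0 .$$

By Theorem 2.3(ii), no nonrandom bandwidth vector in $\mathcal H$ does asymptotically better, even one chosen with knowledge of $m$, $\sigma^2$ and the design. The method also returns a ratio-consistent estimate $\hat M$ of its own error.

## 3 Bandwidth Selection and Model Fitting Algorithm

The complete method has four steps. It does not use $B$ or any other unknown constant.

**Step 1** On $P_1$, compute $\phi$, $A$ and the least squares fit $\beta^0$.

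**Step 2** Compute $\hat{\mathcal B}$ and $\hat\sigma^2$ from (7) and (8).

**Step 3** Minimize $\hat{\mathcal B}+\mathcal V$ over $\mathcal C$ to obtain $\hat h^\circ$ and $\hat\gamma$. Find the positive root of $\hat M=\hat\gamma(\hat\sigma^2+\hat M)^{4/5}$, and set $\hat h=(\hat\sigma^2+\hat M)^{1/5}\hat h^\circ$.

**Step 4** Run $\lceil(\log\log n)^2\rceil$ sweeps of (5) with bandwidths $\hat h$.

In the variables $h_d^2$, the objective in Step 3 is convex and the constraints are linear. The model is fitted twice, whatever the value of $D$.

## 4 Example

Take independent uniform covariates, $\sigma=1$, the Epanechnikov kernel, and every component equal to $\sin(5\pi x)$ up to centering. This is one of the test functions in [16]. Then $\omega_n\approx3.42\,Dn^{-4/5}$, so the threshold in Corollary 2.1 is $D\approx0.37\,n^{4/5}$. The table gives limits computed from the formulas above; they are not simulation results.

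| Error predicted by the usual criterion, $\omega$ | Error with bandwidths (2) | Error with $\hat h$ |
|---|---|---|
| 0.50 | 0.83 | 0.80 |
| 1.00 | 5.00 | 3.08 |
| 1.20 | 30.00 | 5.10 |
| 1.25 | $\infty$ | 5.78 |

The formulas also bear on the insensitivity to dependence reported in [16]. Suppose the ratios between bandwidths are chosen as if the covariates were independent, and only their common scale is optimized. This replaces $\gamma$ in (6) by $q\gamma$ for some $q\ge1$. The error is then multiplied by $q$ when $D\ll n^{4/5}$, but by $q^5$ when $D\gg n^{4/5}$. A modest loss with few covariates can thus become substantial with many.

## A Appendix: Proofs

Write $\ell=\log n$. Constants $C,c>0$ depend only on $B$, and from the proof of Theorem 2.3 onward also on $K$ and $\sigma^2$. We center $\phi$ at its population mean, which changes no estimator. Put $\Psi=\operatorname{Cov}\phi$ and $\rho=\sum_d\rho_d$, and let $\Pi$ be the projection on the coarse coordinates. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

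### Preliminaries

By (AS.II)(a) and (b),
$$B^{-1}\sum_d\|u_d\|^2\le\Big\|\sum_du_d\Big\|^2\le B\sum_d\|u_d\|^2.\tag{9}$$
If every $u_d$ is orthogonal to $V_L$, subtracting from each $q_d$ in (AS.II)(c) its linear interpolant gives
$$\Big|\sum_{d\ne k}\operatorname{Cov}(u_d,w_k)\Big|\le\frac CL\Big(\sum_d\|u_d\|^2\Big)^{1/2}\Big(\sum_k\|w_k\|^2\Big)^{1/2}.\tag{10}$$

We use the matrix Bernstein inequality [19] in the following form. If $\psi_1,\dots,\psi_k\in\mathbb R^p$ are i.i.d., $|\psi|^2\le q$ and $\|E\psi\psi^\top\|\le C$, then
$$P\Big(\Big\|k^{-1}\sum_i\psi_i\psi_i^\top-E\psi\psi^\top\Big\|>x\Big)\le2p\exp\Big\{-\frac{ckx^2}{q(1+x)}\Big\}.\tag{11}$$

The unbiased sample covariance of $k$ i.i.d. centered pairs $(\psi_i,w_i)$ equals
$$\frac1k\sum_i\psi_iw_i-\frac1{k(k-1)}\sum_{i\ne j}\psi_iw_j.\tag{12}$$
The second term has mean square at most $4E|\psi|^2Ew^2/k^2$. Hence the total variance of (12) is at most $C\{E(|\psi|^2w^2)+E|\psi|^2Ew^2\}/k$.

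**Lemma A.1** *We have $P(\mathcal E)\to1$. On $\mathcal E$, the following hold.*

*(i) $|\phi_d|^2\le CJ$, $\;|\Pi\phi|^2\le CDL$, $\;\|\Psi\|+\|A\|\le C$, and*
$$\|\Psi_{dd}-I\|+\|(I-\Pi)(\Psi-I)\|+\|A\Psi-I\|\le CL^{-1/3}.$$

*(ii) For $e=\phi^\top x+\rho$, $\;|A\operatorname{Cov}(\phi,e)-x|\le CL^{-1/3}\|e\|$.*

*(iii) For such an $e$, or the sum of any subset of its components,*
$$\operatorname{Var}(e^2)\le CJ(\|e\|^2+a^2)\|e\|^2.$$
*For $e=\phi^\top x$, the same bound holds without $a^2$.*

**Proof:** A centered $u\in V_j$ satisfies $\sup u^2\le Cj\|u\|^2$. By (9), an additive $u$ with components in $V_j$ satisfies $\sup u^2\le CDj\|u\|^2$. Apply (11) to orthonormal bases augmented by the constant function, with $q=CJ$ or $q=CDL$, $k\ge n/\ell$ and $x=cL^{-1/3}$. The exponents are at least a positive power of $n$, so $P(\mathcal E)\to1$. The bounds on $\phi$, $\Psi$, $A$ and $\Psi_{dd}-I$ follow from $\mathcal E$ and (9).

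If $\Pi y=0$, the projection of $\phi_d^\top y_d$ on $V_L$ has norm at most $CL^{-1/3}|y_d|$. Applying (9) to these projections and (10) to the remainders bounds $(I-\Pi)(\Psi-I)$, and hence also its transpose. The coarse block of $A\Psi-I$ is $O(L^{-1/3})$ on $\mathcal E$. This proves (i).

Since $\rho_d\perp V_J$, (9) gives $|x|^2+\sum_d\|\rho_d\|^2\le C\|e\|^2$. Then (10) gives $|\operatorname{Cov}(\phi,\rho)|\le C\|e\|/L$, and (ii) follows.

For (iii), (AS.II)(a) yields
$$\operatorname{Var}(e^2)\le B\sum_dE\{e^2-(e-e_d)^2\}^2\le C\|e\|^2\sum_d\sup e_d^2,$$
and $\sup e_d^2\le CJ\|e_d\|^2+2\sup\rho_d^2$. ■

**Lemma A.2** *Let $U=\sum_iU_i$ be a sum of independent centered vectors in $\mathbb R^J$, let $\Gamma=\sum_iE|U_i|^3$, and let $U^*\sim\mathcal N(0,\operatorname{Cov}U)$. For every 1-Lipschitz $F\ge0$,*
$$EF(U)^2\le C\{EF(U^*)^2+(J\Gamma)^{2/3}\}.$$

**Proof:** Yurinskii's coupling ([17], Section 10.4) states that, for each $x>0$, $U$ and $U^*$ can be coupled so that
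$$P(|U-U^*|>3x)\le Cq(1+|\log q|/J),\qquad q=J\Gamma x^{-3}.$$
Hence $P\{F(U)>4x\}\le P\{F(U^*)>x\}+Cq(1+|\log q|)$. Integrate this against $x\,dx$ over $x\ge(J\Gamma)^{1/3}$, and bound the probability by one for smaller $x$. ■

### Proof of Theorem 2.1

Condition on a pilot sample in $\mathcal E$. Write $x\prec y$ for $x\le(N\ell)^Cy$, and note that $(N\ell)^{CT}=n^{o(1)}$.

Let $\mathcal F_d$ be generated by all the errors and all covariates except the $d$th. A superscript $[d]$ means that every $X_{di}$ in the main sample has been redrawn from its conditional law given $X_{-d,i}$, with $Y_i$ recomputed from (1). For $|I|=N-T+t$, put
$$\delta_t^2=E\big(\|m-\phi^\top\beta^{t,I}\|-M_t^{1/2}\big)^2,\qquad \Delta_t=\sum_dE\big|\beta^{t,I}-\beta^{t,I,[d]}\big|^2 .$$
By symmetry these do not depend on $I$, and $\delta_0=\Delta_0=0$.

Fix $t<T$ and a set $I$ with $|I|=N-T+t+1$. Put $n'=|I|\nu$ and $W=\Omega+\delta_t^2$. For an observation $i$ in fold $k\in I$, write
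$$e=m-\phi^\top\beta^{t,I\setminus k},\qquad r_i=\varepsilon_i+e(X_i),\qquad \phi_{di}=\phi_d(X_{di}).$$
The function $e$ is independent of fold $k$. We use repeatedly that
$$E\|e\|^2+a^2\le CW,\qquad (DJ/n)(\sigma^2+W)\prec W.\tag{13}$$

Let $E_k$ integrate over fold $k$ only, and let $\operatorname{Av}$ average over the $n'$ observations. If the $U_i$ in each fold are i.i.d. given the other folds, Jensen's inequality across folds gives
$$E|\operatorname{Av}(U_i-E_kU_i)|^2\le\max_iE|U_i|^2/\nu.\tag{14}$$

*Step 1: linearization.* Let $\zeta=\xi^{t,I}-\beta$. We claim that
$$\sum_dE\big|\zeta_d-\operatorname{Av}(\phi_{di}r_i-E_k\phi_{di}r_i)\big|^2\prec L^{-2/3}W.\tag{15}$$
The difference has three parts. The conditional means $E_kG_k(\beta^{t,I\setminus k})-\beta$ contribute at most $CL^{-2/3}W$, by Lemma A.1(ii). The second term of (12) contributes at most $CDJ(\sigma^2+W)/\nu^2\prec W/n$. Finally, $A-I=(A-I)\Pi$, so by (14), replacing $A$ by the identity in the centered average costs at most $CDL(\sigma^2+W)/\nu\prec W/L$.

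*Step 2: removing covariate $d$ from the residuals.* Let $\mu_{di}=E(\phi_{di}\mid X_{-d,i})$ and $u_{di}=\phi_{di}-\mu_{di}$. For a unit vector $x$, (AS.I) gives
$$(x^\top\mu_{di})^2\le E\{(x^\top\phi_{di})^2\mid X_{-d,i}\}\le C,$$
so $|\mu_{di}|\le C$.

Let $z_{di}=r_i-e_d(X_{di})$. Let $\bar z_{di}$ be the same quantity with $\beta^{t,I\setminus k}$ replaced by $E(\beta^{t,I\setminus k}\mid\mathcal F_d)$. This conditional expectation is still independent of fold $k$, and $\bar z_{di}$ is $\mathcal F_d$-measurable. Since
$$E\big|\beta^{t,I\setminus k}-E(\beta^{t,I\setminus k}\mid\mathcal F_d)\big|^2=\tfrac12E\big|\beta^{t,I\setminus k}-\beta^{t,I\setminus k,[d]}\big|^2,$$
we have $\sum_dE(z_{di}-\bar z_{di})^2\le C\Delta_t$. Put
$$w_{di}=\phi_{di}r_i-u_{di}\bar z_{di}=\mu_{di}z_{di}+\phi_{di}e_d(X_{di})+u_{di}(z_{di}-\bar z_{di}).$$
Then
$$\frac1\nu\sum_dE|w_{di}|^2\le\frac C\nu\{D(\sigma^2+W)+JW+J\Delta_t\}\prec n^{-c}W+\frac{J\Delta_t}n.\tag{16}$$
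Let $U_d=\operatorname{Av}(u_{di}\bar z_{di})$. As $E_k(u_{di}\bar z_{di})=0$, (14)–(16) give
$$\sum_dE|\zeta_d-U_d|^2\prec n^{-c}W+J\Delta_t/n.\tag{17}$$

*Step 3: third moments.* Given $\mathcal F_d$, the vector $U_d$ is a sum of independent centered terms, across all the folds. The sum of their conditional third absolute moments satisfies $\Gamma_d\le CJ^{3/2}n'^{-3}\sum_i|\bar z_{di}|^3$. Within a fold,
$$E_k\Big(\sum_i|\bar z_{di}|^3\Big)^{2/3}\le\nu^{2/3}(E_k\bar z_{di}^4)^{1/2}.$$
Lemma A.1(iii) and Jensen's inequality give $E(E_k\bar z_{di}^4)^{1/2}\le CJ^{1/2}(\sigma^2+W)$. Since $J\le n^{1/4}$,
$$\sum_dE(J\Gamma_d)^{2/3}\prec J^{7/6}n^{-1/3}\,\frac{DJ}n(\sigma^2+W)\prec n^{-1/24}W.\tag{18}$$

*Step 4: the conditional covariance.* Let $\tau^2=\sigma^2+M_t$, so that $s_t^2=\tau^2/n'$. Define $H(\Sigma)=\|\Sigma^{1/2}-\tau I\|_F$ and
$$\Sigma_d=n'\operatorname{Cov}(U_d\mid\mathcal F_d)=E\{\operatorname{Av}(\bar z_{di}^2u_{di}u_{di}^\top)\mid\mathcal F_d\}.$$
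The function $H^2$ is convex, because $\operatorname{tr}\Sigma^{1/2}$ is concave. Hence $EH(\Sigma_d)^2\le EH(\tilde\Sigma_d)^2$, where $\tilde\Sigma_d$ is the average of $\bar z_{di}^2u_{di}u_{di}^\top$ over one fold $k$.

Let $\hat\Sigma_d$ be the average of $r_i^2\phi_{di}\phi_{di}^\top$ over that fold, and let $\tau_e^2=\sigma^2+\|e\|^2$. The vector of singular values of a matrix is 1-Lipschitz in the Frobenius norm, and $|\sqrt x-\tau_e|\le|x-\tau_e^2|/\tau_e$. Therefore
$$H(\tilde\Sigma_d)\le\Big(\frac1\nu\sum_i|w_{di}|^2\Big)^{1/2}+\frac{\|\hat\Sigma_d-\tau_e^2I\|_F}{\tau_e}+J^{1/2}|\tau_e-\tau|.\tag{19}$$
The first term is controlled by (16), and $E(\tau_e-\tau)^2\le\delta_t^2$.

For the middle term, fix $e$ and let $p_d=E\{e(X)^2\mid X_d\}-\|e\|^2$. Then
$$E_k\hat\Sigma_d=\tau_e^2\Psi_{dd}+E_k(p_d\phi_d\phi_d^\top),\qquad \|E_k(p_d\phi_d\phi_d^\top)\|_F^2\le CJ\|p_d\|^2,$$
the latter by Bessel's inequality applied to each row. Since $\sum_d\|p_d\|^2=\operatorname{Cov}(e^2,\sum_dp_d)$, (9) gives $\sum_d\|p_d\|^2\le B\operatorname{Var}(e^2)$. Also $E_k\|\hat\Sigma_d-E_k\hat\Sigma_d\|_F^2\le CJ^2E_kr_i^4/\nu$.

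By Lemma A.1(iii), $\operatorname{Var}(e^2)\le CJ\tau_e^2(\|e\|^2+a^2)$ and $E_kr_i^4\le CJ\tau_e^2(\tau_e^2+a^2)$. Consequently
$$\sum_dE\frac{\|\hat\Sigma_d-\tau_e^2I\|_F^2}{\tau_e^2}\le CDJ\Big(\frac{J^2}\nu+L^{-2/3}\Big)(\sigma^2+W)+CJ^2W.$$
Substituting in (19), we obtain
$$\frac1{n'}\sum_dEH(\Sigma_d)^2\prec Q,\qquad Q:=\delta_t^2+\frac{J\Delta_t}n+n^{-c}\Omega.\tag{20}$$

Now apply Lemma A.2 conditionally on $\mathcal F_d$, and couple the Gaussian vectors $(\Sigma_d/n')^{1/2}Z$ and $s_tZ$. Their mean square distance is $H(\Sigma_d)^2/n'$. By (17), (18) and (20), any nonrandom functions $F_d\ge0$ with Lipschitz constants at most $2\ell^B$ satisfy
$$\sum_dEF_d(\zeta_d)^2\prec\sum_dEF_d(s_tZ)^2+Q.\tag{21}$$

*Step 5: the loss.* Evaluate $b_d$ and $v_d$ at $s_t$, and put $b=\sum_db_d$. Let $\Pi_d$ be the projection in $\mathbb R^J$ on the span of the coarse coordinates and the two vectors $\operatorname{Cov}(\phi_d,b)$ and $\operatorname{Cov}(\phi_d,b_d)$. Its rank is at most $L+2$. Define
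$$y_d(x)=\eta_d(\beta_d+x)-E\eta_d(\beta_d+s_tZ),\qquad F_d(x)=|\Pi_dy_d(x)|+\big||y_d(x)|-v_d^{1/2}\big|.$$
The Gaussian Poincaré inequality bounds by $\ell^{2B}s_t^2$ the variance of $|y_d(s_tZ)|$, and that of each unit linear functional of $y_d(s_tZ)$. Since $v_d=E|y_d(s_tZ)|^2$, this gives $EF_d(s_tZ)^2\le CL\ell^{2B}s_t^2$. These bounds sum to $\prec\Omega/L$. So (21) gives $EF^2\prec Q$, where $F^2=\sum_dF_d(\zeta_d)^2$.

Put $y_d=y_d(\zeta_d)$ and $y_d'=(I-\Pi_d)y_d$. The new error is $m-\phi^\top\beta^{t+1,I}=b-\phi^\top y$. We have
$$\|\phi^\top(y-y')\|\le CF,\qquad \Big||y'|-\Big(\sum_dv_d\Big)^{1/2}\Big|\le2F.$$
By construction, $\phi^\top y'$ is uncorrelated with $b$, and $\Pi y'=0$. Lemma A.1(i) then gives
$$\|b-\phi^\top y'\|^2=\|b\|^2+(1+O(L^{-1/3}))|y'|^2 .$$
It follows that
$$\big|\|b-\phi^\top y\|-M_{t+1}^{1/2}\big|\le C\big(F+L^{-1/3}M_{t+1}^{1/2}\big),$$
and so $\delta_{t+1}^2\prec Q$. The same argument applies to a single component, with $b_d$, $F_d(\zeta_d)$ and $\|b_d\|^2+v_d$ in place of $b$, $F$ and $M_{t+1}$. After summing over $d$ and using (9), the componentwise deviations are also $\prec Q$.

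*Step 6: the effect of resampling a covariate.* By the Lipschitz property and (3), it suffices to bound the change in $c_k=\operatorname{cov}_k(\phi,r)$.

Block $d$ of $c_k-c_k^{[d]}$ has mean square at most $4E|c_{k,d}|^2$. By (12), the sum of these terms over $d$ is
$$4E|c_k|^2\le CW+CDJ(\sigma^2+W)/\nu\prec W.$$
The other blocks form the sample covariance of the unchanged features with $r-r^{[d]}$. These pairs are i.i.d. given both versions of the other folds. By (12) and $\|\Psi\|\le C$, their contribution is at most $C(1+DJ/\nu)E(r_i-r_i^{[d]})^2$. Moreover,
$$E(r_i-r_i^{[d]})^2\le CE\|e_d\|^2+CE\big|\beta^{t,I\setminus k}-\beta^{t,I\setminus k,[d]}\big|^2.$$
Summing over $d$ gives $\Delta_{t+1}\prec\Delta_t+W$.

Thus $x_t=\delta_t^2+J\Delta_t/n$ satisfies $x_0=0$ and $x_{t+1}\le(N\ell)^C(x_t+n^{-c}\Omega)$. Hence $x_t\le n^{-c+o(1)}\Omega$ for all $t\le T$. Together with Step 5, this proves the theorem. ■

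### Proof of Theorem 2.2

Here $x\lesssim y$ means $x\le\ell^{CT}y$, and $\ell^{CT}=N^{o(1)}$. Every set of folds used below has at least $N-T-1$ elements. Write $\phi_i=\phi(X_i)$, $\hat\Psi_k=\operatorname{cov}_k(\phi,\phi)$ and $n'=N\nu$.

By (11), $\|n'^{-1}\sum_i\phi_i\phi_i^\top\|\le\ell^C$ outside an event of probability at most $\exp(-\ell^2)$. Linearity gives $|(I-S)\beta|^2\le CM_1$. So the errors of all iterates, and all residuals up to an additive constant, are affine in the $\varepsilon_i$, with conditional mean squares at most $n^{CT}\Omega$ given the covariates. The exceptional event therefore contributes at most $n^{-9}\Omega$ to any mean square below. In particular, for the arrays $w_i$ that occur,
$$E\Big|n'^{-1}\sum_i\phi_iw_i\Big|^2\le\ell^C\max_iEw_i^2+n^{-9}\Omega.\tag{22}$$
The same bound holds for averages of foldwise sample covariances. Unlike (14), it loses no power of $N$.

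*(a) Size of the errors.* An average of the independent terms $\operatorname{cov}_k(\phi,\varepsilon)$ has mean square at most $C\sigma^2DJ/n$. Apply (22) to the rest of the residuals in (3), using that $\beta^{t,I\setminus k}$ is independent of fold $k$. Induction on $t$ gives $E|\beta^{t,I}-\beta|^2\lesssim\Omega$.

*(b) Deleting a fold.* With $G_l=G_l(\beta^{t,I\setminus l})$ and averages taken over $l\in I\setminus k$,
$$\xi^{t,I}-\xi^{t,I\setminus k}=\frac{G_k-\operatorname{ave}G_l}{|I|}+\operatorname{ave}\,(I-A\hat\Psi_l)\big(\beta^{t,I\setminus l}-\beta^{t,I\setminus\{k,l\}}\big).$$
By (12) and (a), $E|G_l-\beta|^2\lesssim N\Omega$. The difference in the last term is independent of fold $l$. So (22) and induction give
$$E|\beta^{t,I}-\beta^{t,I\setminus k}|^2\lesssim\Omega/N.\tag{23}$$

*(c) Replacing an observation.* Replace observation $i$, in fold $k$, by an independent copy marked with a prime. Let $y^{t,I}$ be $\beta^{t,I}$ minus its new value. For $k\in I$,
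$$y^{t+1,I}=\frac{SA}{|I|\nu}\big\{(\phi_i-\bar\phi)(r_i-\bar r)-(\phi_i'-\bar\phi)(r_i'-\bar r)\big\}+\frac S{|I|}\sum_{l\in I\setminus k}(I-A\hat\Psi_l)y^{t,I\setminus l}.\tag{24}$$
Here the residuals use $\beta^{t,I\setminus k}$, and bars are averages over the other $\nu-1$ members of fold $k$. As in (b), induction gives $E|y^{t,I}|^2\lesssim\Omega/n$.

Take $I=[N]$ and multiply (24) by $\phi_i^\top$. In the sum, condition on everything outside fold $l$. Lemma A.1(i) bounds the mean of the $l$th term, and (12) with Lemma A.1(iii) bounds its variance. The resulting mean square is
$$\lesssim(L^{-2/3}+J/\nu)\,DJ\,E|y^{t,[N]\setminus l}|^2\lesssim n^{-c}\Omega .$$

The first part of (24) gives $(\phi_i^\top SA\phi_i/n')\,r_i$ and some further terms. Those containing $\bar r$ have mean square $\lesssim\Omega/\nu$. In each of the others, one of $\phi_i$ and $\bar\phi$ is independent of the remaining factors and has bounded covariance. These terms have mean square $\lesssim\Omega/n$.

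Next, $|\phi^\top S(A-I)\phi|\le\ell^CDJL^{-1/2}$ and $|E\phi^\top S\phi-\operatorname{tr}S|\le\ell^CDJL^{-1/3}$. The function $p=\phi^\top S\phi-E\phi^\top S\phi$ is additive, so $|p|\le\ell^CDJ$ and $Ep^2\le\ell^CDJ^2$. The Cauchy–Schwarz inequality under $E_k$ and Lemma A.1(iii) give
$$E(p(X_i)^2r_i^2)/n^2\lesssim(D^{1/2}J^{3/2}/n)\,\Omega\lesssim n^{-1/4}\Omega .$$
Altogether, $E(\phi_i^\top y^{t+1,[N]}-\kappa r_i)^2\lesssim n^{-c}\Omega$.

*(d) Comparison with (5).* For $i$ in fold $k$, let $r_i^t=Y_i-\alpha-\phi_i^\top\beta^{t,[N]\setminus k}$. The vector
$$\beta^{t+1,[N]}-y^{t+1,[N]}-\beta^{t+1,[N]\setminus k}$$
is independent of $\phi_i$ and obeys the bound (23). With (c), this gives
$$r_i^{t+1}=Y_i-\alpha-\phi_i^\top\beta^{t+1,[N]}+\kappa r_i^t+\text{error}.$$
We also have
$$\beta^{t+1,[N]}=S\{\beta^{t,[N]}+A\operatorname{cov}(\phi,r^t)\}+\text{error}.$$
This follows from (23) and two facts about centering. The foldwise centering is the second term of (12). The global centering is bounded by (22), because the overall mean of the $r_i^t$ has mean square $\lesssim(\sigma^2+\Omega)/\nu$ by (14).

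In both equations, the errors have mean square $\lesssim\Omega/N$. Subtract (5), ignoring constants in $z^t$, and measure residual differences by their root mean square. Outside the exceptional event, each sweep multiplies the differences by at most $\ell^C$. Therefore $E|\tilde\beta^T-\beta^{T,[N]}|^2\lesssim\Omega/N$, which proves the theorem. ■

### Proof of Theorem 2.3

*The starting value.* The best additive approximation with components in $V_{J_0}$ has squared error at most $CDJ_0^{-4}$. Since $DJ_0\le4n/\ell^4$, (11) shows that the $P_1$ variance on this space is at least half the true variance, with probability tending to one. The population residual is uncorrelated with the space. So (12) and Markov's inequality give
$$M_0=O_p\{DJ_0^{-4}+(\sigma^2+DJ_0^{-4})DJ_0\ell/n\}.$$
Since $1/(nh_0)\le h_0^4$, we may restrict attention to pilot samples in $\mathcal E$ with $M_0\le\ell^CDh_0^4$. Comparison with the linear interpolant gives $\|\rho_d\|\le CJ^{-2}$ and $\sup|\rho_d|\le CJ^{-3/2}$. Hence $a^2\le CDJ^{-4}$.

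*Bias and variance.* Write $h=h_d$ for the moment. Uniformly on $\mathcal H$, $h\to0$ and $Jh\to\infty$. The local linear weight function $k(x,y)$ is bounded by $C/h$, is $C/h^2$-Lipschitz, and vanishes for $|x-y|>h$. It equals $h^{-1}K\{(y-x)/h\}$ for $x\in[h,1-h]$. Its interpolant $\tilde k$ in $x$ differs from it by at most $C/(h^2J)$ and vanishes for $|x-y|>2h$. In particular, $\|S_d\|\le C$.

Taylor expansion shows that the smoother has error $\mu_2(K)h^2m_d''/2+O(h^3)$ in the interior and $O(h^2)$ near the boundary. Thus
$$\|b_d+\mu_2(K)h^2m_d''/2\|\le C(h^{5/2}+J^{-2})=o(h^2).$$
By (9) and (AS.V), $\mathcal B\asymp\sum_dh_d^4$. Hence $\|\sum_db_d\|^2=(1+o(1))\mathcal B$.

As an operator on $L^2(f_d)$, the smoother has squared Hilbert–Schmidt norm
$$\iint\tilde k(x,y)^2\frac{f_d(x)}{f_d(y)}\,dx\,dy=(1+o(1))\frac{R(K)}h.$$
Restricting its domain to the piecewise linear functions removes at most $Ch^{-3}J^{-2}=o(1/h)$, as is seen by interpolating $\tilde k(x,\cdot)/f_d$. Removing constants from the domain and range removes $O(1)$. By Lemma A.1(i), $v_d(s)=(1+o(1))s^2R(K)/h_d$.

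Since $(N-T)\nu/n\to1$, the recursion (4) becomes
$$M_{t+1}=(1+o(1))\{\mathcal B+\mathcal V(\sigma^2+M_t)\},\tag{25}$$
uniformly in $t$ and over $\mathcal H$.

On $\mathcal H$ we have $\mathcal V\le C\lambda^2$ and $\ell^{-C}Dh_0^4\le\mathcal B\le\mathcal B+\sigma^2\mathcal V\le\ell^CDh_0^4$. Hence $\Omega\le\ell^{CT}M_T$. Theorems 2.1 and 2.2 now give
$$\|\tilde m_h-m\|^2/M_T\to_P1.\tag{26}$$

*Part (i).* Iterating (25) gives
$$M_T=(1+o(1))\mathrm{AMISE}(h)+O\{(1-\delta/2)^TM_0\}.$$
The last term is $o(\mathcal B)$, because $T/\log\ell\to\infty$.

*Part (iii).* The functions $\mathcal B$ and $\mathcal V$ are homogeneous of degrees $4$ and $-1$. Therefore $\mathcal B(h^\circ)=\gamma/5$, $\mathcal V(h^\circ)=4\gamma/5$, and
$$\min_{\mathcal C}(\mathcal B+x\mathcal V)=\gamma x^{4/5}\quad\text{for }x>0,\tag{27}$$
with minimizer $x^{1/5}h^\circ$. Also $\gamma\asymp Dn^{-4/5}$. The number $x^*=\sigma^2+M^*$ is the unique root of
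$$\sigma^2/x+\gamma x^{-1/5}=1.\tag{28}$$
Thus $x^*\asymp1+\gamma^5$ and $M^*\asymp Dh_0^4$.

By scaling, $\mathcal B(h^*)=M^*/5$ and $\mathcal V(h^*)=4M^*/(5x^*)\le4/5$. These give $\mathrm{AMISE}(h^*)=M^*$. They also give $\sum_d(h_d^*)^4\asymp Dh_0^4$, which with $h^*\in\mathcal C$ implies $h^*\in\mathcal H$.

*Part (ii).* Let $y_t=\min(1,M_t/M^*)$. Then $\sigma^2+M_t\ge y_tx^*$, so (25) and (27) give $y_{t+1}\ge(1-o(1))y_t^{4/5}$. Since $y_1\ge\ell^{-C}$, it follows that $y_T\to1$. Now apply (26). ■

### Proof of Corollary 2.1

Here $\omega_n=\gamma\sigma^{-2/5}$, $\mathcal V(h)=4\omega_n/5$, and $h\in\mathcal H$ for large $n$. The ratio $x=M^*/\sigma^2$ solves $x=\omega_n(1+x)^{4/5}$. The first two claims follow from Theorem 2.3(i) and the inequality $(1+x)^{4/5}<1+4x/5$ for $x>0$.

If $\omega\ge5/4$, (25) gives $M_{t+1}\ge(1-o(1))(\sigma^2+M_t)$. So $M_T\to\infty$, and (26) completes the proof. ■

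### Proof of Theorem 2.4

We continue to work on pilot samples in $\mathcal E$ with $M_0\le\ell^CDh_0^4$. This event depends only on $P_1$.

*The bias functional.* The interpolated local cubic derivative operator annihilates constants. Its weights are bounded by $Cg^{-3}$ and vanish for $|x-y|>g+1/L$, where $1/L\le g$. Its norm is therefore at most $Cg^{-2}$. Applied to $m_d$, it gives $m_d''+O(g)$. Hence
$$\sum_d\|\hat u_d-m_d''\|^2\le C(g^{-4}M_0+Dg^2)\le\ell^CDh_0 .$$
For $h\in\mathcal C$, (9) then gives $\|\sum_dh_d^2(\hat u_d-m_d'')\|^2=o(\sum_dh_d^4)$. By the definition of $\mathcal E$,
$$\sup_{\mathcal C}|\hat{\mathcal B}/\mathcal B-1|\to0,\qquad\text{and so}\qquad\hat\gamma/\gamma\to1.\tag{29}$$

*The error variance.* Condition on $P_1$. Let $e=m-\phi^\top\beta^0$ and $w=\operatorname{Cov}(\phi,e)$. By Lemma A.1(ii) and (10),
$$w^\top Aw=\operatorname{Cov}(e-\rho,e)+O(L^{-1/3}M_0)=M_0-\sum_d\|\rho_d\|^2+O(L^{-1/3}M_0).$$
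This is $M_0+o(M^*)$. So the difference inside (8) has mean $\sigma^2+o(M^*)$.

Note that $\sigma^2+M_0+a^2\le\ell^Cx^*$. By (12) and Lemma A.1(iii), $\operatorname{var}_{P_2}(r)$ has variance at most $\ell^CJ(x^*)^2/n$. For the same reasons, the covariance matrices of $\operatorname{cov}_{P_2}(\phi,r)$ and $\operatorname{cov}_{P_3}(\phi,r)$ have operator norm at most $q=\ell^CJx^*/n$. These two vectors are independent, so the bilinear term in (8) has variance at most $C(q|w|^2+q^2DJ)=o((x^*)^2)$. Therefore
$$\hat\sigma^2=\sigma^2+o_p(x^*).\tag{30}$$

*Conclusion.* The number $\hat x=\hat\sigma^2+\hat M$ solves (28) with $\hat\sigma^2$ and $\hat\gamma$. By (29) and (30), the left side of that equation is $1+o_p(1)$ at $x^*$. Its logarithm has derivative at most $-1/5$ with respect to $\log x$. Hence $\hat x/x^*\to_P1$, and $\hat M=\hat\gamma\hat x^{4/5}=(1+o_p(1))M^*$.

As in part (iii) above, $\hat{\mathcal B}(\hat h)=\hat M/5$ and $\mathcal V(\hat h)=4\hat M/(5\hat x)\le4/5$. Thus $\mathcal B(\hat h)/\mathcal B(h^*)$ and $\mathcal V(\hat h)/\mathcal V(h^*)$ tend to one in probability. It follows that $P(\hat h\in\mathcal H)\to1$ and $\mathrm{AMISE}(\hat h)/M^*\to_P1$. Theorem 2.3(i) gives the claim about the loss.

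Finally, $\mathcal B+x^*\mathcal V$ is strongly convex in $(h_d^2)$, with modulus bounded away from zero. Its value at $\hat h$ exceeds its minimum over $\mathcal C$ by $o_p(M^*)$. Hence
$$\sum_d(\hat h_d-h_d^*)^4\le\sum_d\{\hat h_d^2-(h_d^*)^2\}^2=o_p(Dh_0^4),$$
which is the last claim. ■
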